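\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Convergence Theorem for PadamP,\\ with the Sharp Noise Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PadamP is an Adam-type optimizer of Li and Zhang that combines a $p$-th power of the second moment with a projection. Their main theorem asserts that the stochastic gradients satisfy $\min_{t\le T}\E\|g_t\|^2\to0$. As printed, this is false, and it remains false when $g_t$ is replaced by the true gradient. We prove both conclusions after adding one hypothesis: the noise level, averaged with the learning rates as weights, has lower limit zero. The proof rests on one three-term identity and needs no lemmas, conditional expectations, unbiasedness or independence. The added hypothesis is the weakest possible condition on the noise levels. Whenever it fails, both conclusions fail on a one-dimensional convex problem with those noise levels.
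\end{abstract}

\section{Introduction}

Most neural networks are trained by descendants of stochastic gradient descent \cite{RM}. Adam \cite{Adam} divides a moving average of the gradients by the square root of a moving average of their squares. Padam \cite{Padam} uses a power $p\le1/2$ in place of the square root, and AdamP \cite{AdamP} removes the radial part of the step when the gradient is almost orthogonal to the weights. Li and Zhang \cite{LZ} combine these two devices in PadamP, with a projection threshold proportional to the learning rate. Their main theorem \cite[Theorem 7]{LZ} claims convergence for smooth non-convex objectives, with no relation between the coefficients $\beta_1$ and $\beta_2$.

Noise is a known obstacle for such methods. Reddi et al.\ \cite{RKK} showed that rare large gradients can push Adam in the wrong direction. Wang and Klabjan \cite{WK} gave unconstrained examples. Dereich et al.\ \cite{DDJW} proved that, for quadratic problems with two-point data, convergence of Adam to the minimizer is equivalent to symmetry of the data. Our lower bound uses the skewed-noise mechanism of these works.

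Positive results take several routes. Chen et al.\ \cite{CLSH} track the oscillation of the effective step sizes. Zaheer et al.\ \cite{Zaheer} obtain stationarity up to a variance term for RMSprop, and Barakat and Bianchi \cite{BB} do so with momentum, through an auxiliary Lyapunov function. The closest result to ours is in \cite[Section 4]{WK}. For Adam with unbiased, bounded, Lipschitz sample gradients of variance at most $\sigma_t^2$, it bounds $\min_{t\le T}\E\|\nabla f(\theta_t)\|^2$ by a multiple of $\sum_{t\le T}(\eta_t^2+\eta_t\sigma_t^2)/\sum_{t\le T}\eta_t$. Thus the idea that averaged noise decay suffices is not ours. That result allows constant momentum and depends more favourably on small noise than ours, but it has $p=1/2$ and no projection.

The only argument for PadamP itself that we know is the one in \cite{LZ}. It uses four lemmas, expands the projection in both terms of the smoothness inequality, and contains an invalid step. We keep its outline: bound the preconditioner, make the momentum and projection errors summable, and telescope. This is the classical treatment of gradient methods with errors \cite{BT}. The simplification is to move the projection from the step onto the gradient. The descent term then pairs two vectors that are both close to $g_t$, so a single estimate handles momentum, projection and noise.

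Our contributions are the following.

(i) We show that the printed theorem is false, and we locate the error (Section \ref{sec:ex}). What we prove is therefore a corrected statement.

(ii) We give a short, self-contained proof of that statement (Theorem \ref{thm:main}). It covers every parameter choice allowed in \cite{LZ}. It also covers the bias corrections and the unprojected steps, which the original argument omits.

(iii) We show that the added condition on the noise levels cannot be weakened (Theorem \ref{thm:sharp}). The convergence proof does not depend on this part.

\section{Preliminaries}

\subsection{Notation}

Norms of vectors in $\mathbb{R}^d$ are Euclidean, and powers of vectors are taken entrywise. For nonzero $x,y$ put $\cos(x,y)=|\langle x,y\rangle|/(\|x\|\|y\|)$. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite.

\subsection{Stochastic Optimization and Noise Levels}

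We minimize a differentiable function $f:\mathbb{R}^d\to\mathbb{R}$ from a deterministic starting point $\theta_1$, with deterministic learning rates $\eta_t$. At step $t$ the algorithm receives a stochastic gradient $g_t$. Write
\[
G_t=\nabla f(\theta_t),\qquad \zeta_t=g_t-G_t,\qquad
\sigma_t=(\E\|\zeta_t\|^2)^{1/2},\qquad S_T=\sum_{t=1}^T\eta_t .
\]
We call $\sigma_t$ the noise level at step $t$.

\section{PadamP}

\subsection{The Algorithm}

Fix $\beta_1,\beta_2,\lambda\in(0,1)$, $\delta,\epsilon>0$ and $p\in(0,1/2]$. As in the theorem of \cite{LZ}, let $\beta_{1t}=\beta_1\lambda^{t-1}$. Starting from $m_0=v_0=0$, PadamP computes
\begin{gather*}
m_t=\beta_{1t}m_{t-1}+(1-\beta_{1t})g_t,\qquad
v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad
\hat v_t=\frac{v_t}{1-\beta_2^t},\\
\theta_{t+1}=\theta_t-\eta_tP_tB_tm_t,
\end{gather*}
where
\[
B_t=\frac{\operatorname{diag}\big((\hat v_t+\epsilon)^{-p}\big)}{1-\beta_1^t},
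\qquad
P_t=\begin{cases}
I-\theta_t\theta_t^\top/\|\theta_t\|^2&\text{if }\cos(\theta_t,G_t)<\delta\eta_t/\sqrt d,\\
I&\text{otherwise.}
\end{cases}
\]
If the cosine is undefined, we take $P_t=I$. In every case $P_t$ is an orthogonal projection.

The pseudocode in \cite{LZ} leaves $\epsilon$ out of the denominator, whereas the analysis there includes $\epsilon$ and drops the bias corrections $1-\beta_1^t$ and $1-\beta_2^t$. Theorem \ref{thm:main} holds under each reading; see the end of Appendix \ref{app:main}.

\subsection{Assumptions and Convergence Analysis}

\begin{assumption}\label{a:bound}
There is a constant $C>0$ with $\|G_t\|\le C$ and $\|g_t\|\le C$ almost surely, for every $t$.
\end{assumption}

\begin{assumption}\label{a:smooth}
We have $f^*=\inf f>-\infty$, and
$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\frac L2\|y-x\|^2$ for all $x,y$.
\end{assumption}

\begin{assumption}\label{a:step}
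We have $0<\eta_t\le1$, $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$.
\end{assumption}

\begin{assumption}\label{a:noise}
The vectors $\zeta_1,\zeta_2,\dots$ are independent and have mean zero.
\end{assumption}

Assumptions \ref{a:bound}--\ref{a:step} are the hypotheses of \cite[Theorem 7]{LZ}, except that we do not require $\eta_t$ to be monotone. Assumption \ref{a:noise} is also made in that paper. Our counterexamples satisfy it, but our convergence proof does not need it.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{a:bound}--\ref{a:step}, there are deterministic constants $a,M,K>0$ such that, almost surely and for every $T$,
\begin{equation}\label{eq:main}
a\sum_{t=1}^T\eta_t\|g_t\|^2\le K+M\sum_{t=1}^T\eta_t\|\zeta_t\|.
\end{equation}
If moreover
\begin{equation}\label{eq:N}
\liminf_{T\to\infty}\frac1{S_T}\sum_{t=1}^T\eta_t\sigma_t=0,\tag{N}
\end{equation}
then
\begin{equation}\label{eq:lim}
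\lim_{T\to\infty}\min_{t\le T}\E\|g_t\|^2=0
\qquad\text{and}\qquad
\lim_{T\to\infty}\min_{t\le T}\E\|\nabla f(\theta_t)\|^2=0.
\end{equation}
\end{theorem}

The first limit in \eqref{eq:lim} is the conclusion claimed in \cite{LZ} without \eqref{eq:N}. The next theorem shows that no weaker condition on $(\sigma_t)$ guarantees either limit. Only bounded sequences need be considered, since Assumption \ref{a:bound} forces $\sigma_t\le2C$.

\begin{theorem}\label{thm:sharp}
Fix any parameters as in Section 3.1 and any learning rates satisfying Assumption \ref{a:step}. Let $(\sigma_t)$ be a bounded nonnegative sequence for which \eqref{eq:N} fails. Then there are a convex $f:\mathbb{R}\to\mathbb{R}$ with a unique minimizer, a starting point, and noise with levels $\sigma_t$, such that Assumptions \ref{a:bound}--\ref{a:noise} hold and
\[
\inf_t\E|g_t|^2\ \ge\ \inf_t\E|f'(\theta_t)|^2\ >\ 0 .
\]
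\end{theorem}

The proofs are in Appendices \ref{app:main} and \ref{app:sharp}.

\section{Examples}\label{sec:ex}

\subsection{A counterexample to the printed theorem}

The iterate $\theta_t$ is a function of $\zeta_1,\dots,\zeta_{t-1}$. Assumption \ref{a:noise} therefore gives $\E\langle G_t,\zeta_t\rangle=0$, and so
\begin{equation}\label{eq:var}
\E\|g_t\|^2=\E\|G_t\|^2+\sigma_t^2.
\end{equation}
Take $f(\theta)=\sqrt{1+\theta^2}$ and $\eta_t=1/t$. At each step, sample one of the two losses $f(\theta)\pm\theta$ by an independent fair coin. All the assumptions of \cite{LZ} hold, with $C=2$ and $L=1$. Yet $\sigma_t=1$, so $\E|g_t|^2\ge1$ for every $t$, under each reading of the algorithm.

The invalid step in \cite[Appendix B]{LZ} is the use of
\[
\E\big\langle G_t,\ g_t/(v_t+\epsilon)^p\big\rangle\ \ge\ (C^2+\epsilon)^{-p}\,\E\|g_t\|^2 .
\]
This is true when $g_t=G_t$. In our example with $\theta_1=0$ and $t=1$, the left side is zero and the right side is positive. Reading $g_t$ in the conclusion as a misprint for $\nabla f(\theta_t)$ does not save the theorem, by Theorem \ref{thm:sharp} with $\sigma_t=1$.

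\subsection{Cases covered by the corrected theorem}

Since $S_T\to\infty$, condition \eqref{eq:N} holds whenever $\sigma_t\to0$. This includes exact gradients, and averages of bounded independent samples with batch sizes tending to infinity at any rate.

Conversely, suppose that Assumption \ref{a:noise} holds and that $\sigma_t$ is non-increasing, for instance constant. By \eqref{eq:var}, the conclusion of \cite{LZ} forces $\sigma_t\to0$, and hence \eqref{eq:N}. For such noise, Theorem \ref{thm:main} proves that conclusion in every individual instance in which it is true.

\section{Conclusion}

The convergence analysis of PadamP reduces to one identity and a telescoping sum, with no relation between $\beta_1$ and $\beta_2$. The theorem of Li and Zhang needs a hypothesis on the noise. For $\epsilon>0$, a sequence of noise levels guarantees its conclusion on all admissible problems if and only if it satisfies \eqref{eq:N}. The same criterion applies to the true gradient.

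\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

By induction, $\|m_t\|\le C$ and $0\le v_{t,i}\le(1-\beta_2^t)C^2$. Hence, with $a=(C^2+\epsilon)^{-p}$ and $M=C\epsilon^{-p}/(1-\beta_1)$,
\begin{equation}\label{eq:B}
aI\preceq B_t,\qquad \|B_tg_t\|\le M,\qquad \|B_tm_t\|\le M.
\end{equation}
If $P_t\ne I$, then $\|P_tG_t-G_t\|=\cos(\theta_t,G_t)\|G_t\|\le\delta C\eta_t$. Also $m_t-g_t=\beta_{1t}(m_{t-1}-g_t)$. So at every step
\begin{equation}\label{eq:close}
\|m_t-g_t\|\le2C\beta_{1t},\qquad \|P_tG_t-g_t\|\le\delta C\eta_t+\|\zeta_t\|.
\end{equation}
Since $P_t$ and $B_t$ are symmetric,
\begin{align*}
\langle G_t,P_tB_tm_t\rangle
&=\langle g_t,B_tg_t\rangle+\langle m_t-g_t,B_tg_t\rangle+\langle P_tG_t-g_t,B_tm_t\rangle\\
&\ge a\|g_t\|^2-M\big(2C\beta_{1t}+\delta C\eta_t+\|\zeta_t\|\big),
\end{align*}
by \eqref{eq:B} and \eqref{eq:close}. As $\|\theta_{t+1}-\theta_t\|\le M\eta_t$ and $\eta_t\le1$, smoothness gives
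\[
a\eta_t\|g_t\|^2\le f(\theta_t)-f(\theta_{t+1})+M\eta_t\|\zeta_t\|+e_t,
\qquad e_t=2CM\beta_{1t}+\big(\delta CM+\tfrac12LM^2\big)\eta_t^2 .
\]
The $e_t$ are deterministic and summable. Summing over $t\le T$ proves \eqref{eq:main}, with $K=f(\theta_1)-f^*+\sum_{t\ge1}e_t$.

Taking expectations and using $\E\|\zeta_t\|\le\sigma_t$, we get
\[
a\min_{t\le T}\E\|g_t\|^2\le\frac{K}{S_T}+\frac{M}{S_T}\sum_{t=1}^T\eta_t\sigma_t .
\]
The left side is non-increasing in $T$, and under \eqref{eq:N} the right side has lower limit zero. This proves the first limit. Finally, $\|G_t\|^2=\|g_t\|^2-\langle\zeta_t,G_t+g_t\rangle\le\|g_t\|^2+2C\|\zeta_t\|$. So \eqref{eq:main} also holds for $G_t$, with $M+2aC$ in place of $M$, and the second limit follows in the same way. \qed

\paragraph{Other readings of the algorithm.}
The proof uses only the symmetry of $B_t$ and the bounds \eqref{eq:B}. These hold with the same constants if either bias correction is dropped.

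They also hold, with other constants, for $\epsilon=0$ and the convention $0/0=0$. Take $a=C^{-2p}$. If $v_{t,i}=0$, then $g_{t,i}=m_{t,i}=0$, so we may set that entry of $B_t$ equal to $a$. From $v_t\ge(1-\beta_2)g_t^2$ and $v_t\ge\beta_2v_{t-1}$ we obtain
\[
\frac{|g_{t,i}|}{v_{t,i}^p}\le b:=\frac{C^{1-2p}}{(1-\beta_2)^p},
\qquad
\frac{|m_{t,i}|}{v_{t,i}^p}\le\frac{\beta_{1t}}{\beta_2^p}\,\frac{|m_{t-1,i}|}{v_{t-1,i}^p}+b .
\]
Eventually $\beta_{1t}/\beta_2^p\le1/2$, so both ratios are bounded by a deterministic constant $U$. Since $\hat v_t\ge v_t$, we get \eqref{eq:B} with $M=\sqrt d\,U/(1-\beta_1)$.

If the projection test uses $g_t$ instead of $G_t$, then \eqref{eq:close} still holds, because $P_tG_t-g_t=(P_tg_t-g_t)-P_t\zeta_t$.

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

\paragraph{The problem.}
Since \eqref{eq:N} fails, there is $\rho>0$ with $\sum_{t\le T}\eta_t\sigma_t\ge\rho S_T$ for all large $T$. By Jensen's inequality,
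\begin{equation}\label{eq:cube}
\sum_{t\le T}\eta_t(\rho^3-\sigma_t^3)\le0\qquad\text{for all large }T.
\end{equation}
Put
\[
C=1+2\sup_t\sigma_t,\qquad
c=\frac{3p(1-\beta_2)}{2(C^2+\epsilon)^{p+1}},\qquad
\mu=\min\{1,c\rho^3\epsilon^p\},\qquad
f(\theta)=\mu\sqrt{1+\theta^2}.
\]
Let $\zeta_t=\sigma_t\xi_t$, where the $\xi_t$ are independent and equal $2$ with probability $1/5$ and $-1/2$ with probability $4/5$. Thus $g_t$ is the gradient of the sampled loss $f(\theta)+\zeta_t\theta$. We have $\E\xi_t=0$, $\E\xi_t^2=1$, $|f'|\le\mu$ and $0<f''\le\mu$. So the noise levels are $\sigma_t$, and Assumptions \ref{a:bound}--\ref{a:noise} hold for every $\theta_1$. Let $M$ be as in \eqref{eq:B}. The constants $A_1,A_2,A_3\ge0$ below are deterministic and do not depend on $\theta_1$.

\paragraph{The drift.}
Let $\E_t$ denote expectation given $\xi_1,\dots,\xi_{t-1}$. Write $\hat v_t+\epsilon=w_t+\kappa_tg_t^2$, where $\kappa_t=(1-\beta_2)/(1-\beta_2^t)\ge1-\beta_2$. Then $w_t$ is determined by $\xi_1,\dots,\xi_{t-1}$, and $\epsilon\le w_t\le\epsilon+(1-\kappa_t)C^2$. Define
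\[
h_t(x)=\frac{x}{(w_t+\kappa_tx^2)^p},
\qquad\text{so that}\qquad
h_t'(x)=\frac{w_t+(1-2p)\kappa_tx^2}{(w_t+\kappa_tx^2)^{p+1}}\in[0,\epsilon^{-p}].
\]
Since $w_t+4\kappa_t\sigma_t^2\le C^2+\epsilon$, the mean value theorem for $u\mapsto u^{-p}$ gives
\[
\E_th_t(\zeta_t)=\frac{2\sigma_t}{5}\Big[(w_t+4\kappa_t\sigma_t^2)^{-p}-(w_t+\tfrac14\kappa_t\sigma_t^2)^{-p}\Big]\le-c\sigma_t^3 .
\]
As $|g_t-\zeta_t|\le\mu$, it follows that $\E_th_t(g_t)\le\mu\epsilon^{-p}-c\sigma_t^3\le c(\rho^3-\sigma_t^3)$. By \eqref{eq:cube}, there is $A_1$ such that
\[
\sum_{t\le T}\eta_t\,\E_th_t(g_t)\le A_1\qquad\text{for all }T.
\]

\paragraph{The remaining terms.}
Since $h_t(g_t)=(1-\beta_1^t)B_tg_t$, the update direction is $P_tB_tm_t=h_t(g_t)+r_t$, where
\[
r_t=(P_t-1)B_tm_t+B_t(m_t-g_t)+\beta_1^tB_tg_t .
\]
In dimension one the cosine equals $1$ whenever it is defined. So $P_t\ne1$ forces $\delta\eta_t>1$, and hence $|P_t-1|\le\delta\eta_t$ at every step. Using $0<B_t\le M/C$, \eqref{eq:B} and \eqref{eq:close}, we find
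\[
\sum_{t\ge1}\eta_t|r_t|\le M\sum_{t\ge1}\big(\delta\eta_t^2+2\beta_{1t}+\beta_1^t\big)=:A_2<\infty .
\]
The martingale $Z_T=\sum_{t\le T}\eta_t\big(h_t(g_t)-\E_th_t(g_t)\big)$ satisfies $\E Z_T^2\le M^2\sum_{t\ge1}\eta_t^2=:A_3^2$, because $|h_t(g_t)|\le M$.

\paragraph{The starting point.}
Choose $\theta_1=1+A_1+A_2+2A_3$. Summing the updates gives, for every $T\ge0$,
\[
\theta_{T+1}\ge\theta_1-A_1-A_2-Z_T=1+2A_3-Z_T .
\]
By Chebyshev's inequality, $\theta_{T+1}\ge1$ with probability at least $3/4$. Since $f'(\theta)^2\ge\mu^2/2$ for $\theta\ge1$, we conclude from \eqref{eq:var} that
\[
\E|g_t|^2\ge\E|f'(\theta_t)|^2\ge\tfrac38\mu^2>0
\]
for every $t$. \qed

\medskip
The same proof applies without the bias corrections: take $\kappa_t=1-\beta_2$ and delete the terms containing $\beta_1^t$.

\end{document}
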